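# The Price of Class Skew in Active Estimation of F-Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how class skew affects the number of labels needed to estimate an $F_\alpha$-measure. Labels are deterministic and come from a known but arbitrary hypothesis class. Queries may be adaptive, and costs are worst-case over test pools and classifiers. Let $\varepsilon$ be the required accuracy and $\pi$ a lower bound on the denominator of the measure, both below suitable constants. We introduce the *anchored breadth* $a$ of a class. For fixed $0<\alpha<1$ and $a\le 1/(\pi\varepsilon)$, the label complexity equals that of the balanced problem plus $a$, up to constant factors. For larger $a$, every procedure needs $\Omega(1/(\pi\varepsilon))$ labels. Recall obeys the same law with two additional terms, which we also determine up to constants. As a consequence, every fixed class has one of five rates for $F_\alpha$: $1$, $\log\frac1\varepsilon$, $\frac1\varepsilon$, $\frac1{\pi\varepsilon}$, or $\frac1{\pi\varepsilon^2}$. The upper bounds rest on a fixed-point argument that encloses all positive instances in a set of constant precision. They bound labeling costs, not running time.

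## 1 Introduction

$F$-measures are mostly used when the positive class is rare, and this is also when they are expensive to estimate: a random test sample consists almost entirely of true negatives. Sawade, Landwehr, and Scheffer [11] therefore draw test instances from a variance-minimizing instrumental distribution. For deterministic labels, their distribution ignores true negatives altogether. It depends on the unknown labels, however, and has to be approximated. Their experiments show the largest savings for skewed classes.

This leaves a basic question open. When the labels spent on finding a good sampling distribution are counted, can active estimation remove the cost of skew, and at what price? We answer this question for every hypothesis class, with lower bounds that hold for all adaptive procedures.

We identify a labeling with its set of positive instances. Let $\mathcal H$ be a known family of subsets of a feature space $\mathcal X$, not all of them empty. A *pool* is a distribution $p$ with finite support $D\subseteq\mathcal X$. The true labeling $y\in\mathcal H$ is unknown, and a query at $x\in D$ reveals whether $x\in y$. The classifier under evaluation is an arbitrary set $f\subseteq\mathcal X$. Its $F_\alpha$-measure is

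$$F_\alpha=\frac NW,\qquad N=p(f\cap y),\qquad W=\alpha\,p(f)+(1-\alpha)\,p(y).\tag{1}$$

Recall is the case $\alpha=0$. Precision ($\alpha=1$) can be estimated by sampling from $f$ and is unaffected by skew, so we fix $\alpha\in[0,1)$.

The *label complexity* $n_\alpha(\varepsilon,\pi)$ is the least positive integer $n$ with the following property. For every $p$ and $f$, some randomized adaptive procedure makes at most $n$ queries and achieves

$$\Pr\big[|\hat F-F_\alpha|\le\varepsilon\big]\ge\tfrac34\qquad\text{for all }y\in\mathcal H\text{ with }W\ge\pi.\tag{2}$$

Three combinatorial parameters govern its dependence on $\pi$. A finite set $S$ is a *star* of a family $\mathcal V$ if every $x\in S$ has a witness $h\in\mathcal V$ with $h\cap S=\{x\}$.

- The *breadth* $b(\mathcal V)$ is the supremum of the sizes of stars. We write $b=b(\mathcal H)$.
- The *anchored breadth* is $a=\sup_z b(\mathcal H_z)$, where $\mathcal H_z=\{h\in\mathcal H:z\in h\}$. It is the breadth that remains once one positive instance is known.
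- The *height* $t$ is the supremum of the lengths of *triangular sequences*, that is, sequences $(x_i,h_i)$ with $h_i\in\mathcal H$ and $x_i\in h_i\setminus(h_1\cup\dots\cup h_{i-1})$.

Breadth and height are one-sided versions of the star number and the eluder dimension [4, 6]. Let $d$ be the VC dimension of $\mathcal H$.

**Proposition 1.** *It holds that $\max\{1,d-1\}\le a\le b\le t$.*

*Proof.* If $z\in h\in\mathcal H$, then $\{z\}$ is a star of $\mathcal H_z$. Removing a point $z$ from a shattered set also leaves a star of $\mathcal H_z$. Stars of $\mathcal H_z$ are stars of $\mathcal H$, and a star with its witnesses is triangular in any order. □

For a fixed small $\varepsilon$, our results take a simple form:

$$n_\alpha\asymp\min\Big\{a,\frac1\pi\Big\}\quad(0<\alpha<1),\qquad n_0\asymp\min\Big\{b,\frac1\pi\Big\}+\log\min\Big\{t,\log\frac1\pi\Big\}.\tag{3}$$

The constants in Equation 3 depend on $\alpha$ and $\varepsilon$, but not on $\mathcal H$ or $\pi$. Theorem 2 gives the statement for varying $\varepsilon$.

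Logarithms are binary unless indicated. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$. We will repeatedly use that, for $\varepsilon\le1$,

$$|\hat N-N|,\ |\hat W-W|\le\frac{\varepsilon W}4\quad\Longrightarrow\quad\Big|\frac{\hat N}{\hat W}-F_\alpha\Big|\le\varepsilon.\tag{4}$$

## 2 Active Estimation through Localization

Our strategy is to find a region that contains all positive instances and is at most a constant factor heavier than they are. Within such a region the problem is balanced.

We replace hypotheses by their intersections with the pool, so that all families are finite. Breadth cannot increase when we pass to a subfamily or intersect all members with a fixed set. For a family $\mathcal V$ and a set $Q$ of queries, define

$$\mathcal V[y,Q]=\{h\in\mathcal V:h\cap(Q\setminus y)=\emptyset\},\qquad A(y,Q)=\bigcup_{h\in\mathcal V[y,Q]}h.$$

These are the hypotheses that survive the negative answers, and the region that they cover. Lemma 1 collects one-sided forms of standard arguments [4, 6, 7].

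**Lemma 1** (Elementary Bounds). *Let $\mathcal V$ be a family of subsets of $D$ with $b(\mathcal V)\le\sigma$.*

*(i) The union of any subfamily is the union of at most $\sigma$ of its members.*

*(ii) Some set of at most $\sigma$ points meets every nonempty member of $\mathcal V$.*

*(iii) If $y$ is fixed and $x_0,\dots,x_m$ are iid, then $\Pr[x_0\in A(y,\{x_1,\dots,x_m\})\setminus y]\le\sigma/(m+1)$.*

By (iii), $O(\sigma)$ labels halve the mass of the negative instances that have not been ruled out. Repeating this step gives a bound of order $\sigma\log\frac1\pi$. The next lemma is the key to avoiding the logarithm. When no instance is likely to be positive, $O(\sigma)$ labels halve the *breadth itself*. Successive rounds then become geometrically cheaper.

**Lemma 2** (Halving the Breadth). *Let $b(\mathcal V)=\sigma\ge1$, and let $y$ be a random member of $\mathcal V$ with $\Pr[x\in y]\le\frac1{24}$ for all $x\in D$. Then there is a fixed set $Q\subseteq D$ with $|Q|\le24\sigma$ and*

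$$\mathbb E\big[b(\mathcal V[y,Q])\big]\le\sigma/2.\tag{5}$$

The prior in Lemma 2 is only a device for applying the minimax theorem. The resulting guarantee holds for each individual labeling.

**Theorem 1** (Localization). *There is a universal constant $C_0$ with the following property. Let $\mathcal V\subseteq\mathcal H$ have breadth at most $\sigma$, where $\sigma\ge1$. Let $\beta>0$, and let $m\ge0$ be an integer. For every pool, some randomized procedure makes at most*

$$C_0\big(\sigma+\log(2+\min\{t,m\})\big)$$

*queries and, for every $y\in\mathcal V$, does one of the following with probability at least $0.95$. Either it reports correctly that $p(y)>2^m\beta$, or it returns a set $R$ with*

$$y\cap D\subseteq R\subseteq D,\qquad p(R)\le C_0\max\{p(y),\beta\}.\tag{6}$$

Both lemmas and the theorem are proved in the appendix.

### 2.1 Optimal Label Complexity

We can now state the main result.

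**Theorem 2** (Price of Skew). *For every $\alpha\in[0,1)$ there are constants $\varepsilon_0,\pi_0,c,C>0$ with the following property. Let $B(\varepsilon)=n_\alpha(\varepsilon,\pi_0)$ be the label complexity of the balanced problem, and let*

$$r(\pi)=\begin{cases}0&:\ 0<\alpha<1\\ \min\{b,\frac1\pi\}+\log\min\{t,\log\frac1\pi\}&:\ \alpha=0.\end{cases}$$

*Then, for every class $\mathcal H$ and all $\varepsilon\le\varepsilon_0$ and $\pi\le\pi_0$,*

$$c\Big(B(\varepsilon)+\min\Big\{a,\frac1{\pi\varepsilon}\Big\}+r(\pi)\Big)\ \le\ n_\alpha(\varepsilon,\pi)\ \le\ C\big(B(\varepsilon)+a+r(\pi)\big).\tag{7}$$

The bounds match whenever $a\le1/(\pi\varepsilon)$. In this range, skew adds to the labeling cost instead of multiplying it. Algorithm 1 attains the upper bound, and the appendix gives its analysis.

---

**Algorithm 1** Estimation by Localization

---

**input** Class $\mathcal H$, pool $p$, classifier $f$, parameters $\alpha,\varepsilon,\pi$.
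**output** Estimate of $F_\alpha$.

1. If $p(f)=0$, return $0$.
2. If $\alpha=0$ and $b\le1/\pi$, set $\mathcal V=\mathcal H$. Otherwise search for a positive instance $z$ and set $\mathcal V=\mathcal H_z$. If none is found, return $0$.
3. If $\alpha=0$, set $\beta=\pi$ and $m=\lceil\log\frac1\pi\rceil$. Otherwise set $\beta=p(f)$ and $m=\lceil\log\frac1{(1-\alpha)\varepsilon}\rceil$.
4. Run the procedure of Theorem 1. If it does not return a set $R$, return $0$.
5. If $\alpha>0$, add $f\cap D$ to $R$.
6. Return the median of a constant number of runs of an optimal procedure for the balanced problem on the pool $p(\cdot\mid R)$.

---

When $a>1/(\pi\varepsilon)$, the lower bound in Equation 7 is matched within a factor of order $\sqrt d$ by passively drawn labels. This follows from standard arguments, which the appendix supplies.

**Proposition 2** (Passive Bounds). *For every class and all $\varepsilon\le\varepsilon_0$ and $\pi\le\pi_0$,*

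$$n_\alpha(\varepsilon,\pi)\le C\,\frac{\min\{\sqrt{d+1},\,1/\varepsilon\}}{\pi\varepsilon},$$

*using only instances drawn iid from $p$. If $d=\infty$, then $n_\alpha(\varepsilon,\pi)\ge c/(\pi\varepsilon^2)$.*

Theorem 2 and Proposition 2 imply Equation 3. They also classify all hypothesis classes. The star number $s$ is the supremum of those $k$ for which there are $x_1,\dots,x_k$ and $h_0,\dots,h_k\in\mathcal H$ such that, on these points, $h_i$ differs from $h_0$ exactly at $x_i$ [6]. In the next two corollaries, constants may depend on $\mathcal H$ and $\alpha$, but are uniform in $\varepsilon\le\varepsilon_0$ and $\pi\le\pi_0$.

**Corollary 1** (Rates for $F_\alpha$). *For $0<\alpha<1$,*

$$n_\alpha(\varepsilon,\pi)\asymp\begin{cases}1&:\ \mathcal H\text{ finite}\\ \log(1/\varepsilon)&:\ \mathcal H\text{ infinite},\ s<\infty\\ 1/\varepsilon&:\ s=\infty,\ a<\infty\\ 1/(\pi\varepsilon)&:\ a=\infty,\ d<\infty\\ 1/(\pi\varepsilon^2)&:\ d=\infty.\end{cases}$$

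The proof is in the appendix.

**Corollary 2** (Rates for Recall). *For $\alpha=0$,*

$$n_0(\varepsilon,\pi)\asymp\begin{cases}B(\varepsilon)&:\ t<\infty\\ B(\varepsilon)+\log\log(1/\pi)&:\ t=\infty,\ b<\infty\\ B(\varepsilon)+1/\pi&:\ b=\infty,\ a<\infty\\ 1/(\pi\varepsilon)&:\ a=\infty,\ d<\infty\\ 1/(\pi\varepsilon^2)&:\ d=\infty.\end{cases}$$

*Proof.* The cases are exhaustive by Proposition 1. The first three follow from Equation 7 and $B\ge1$. The last two follow from Equation 7 and Proposition 2. □

### 2.2 Noisy Labels

Theorem 1 does not refer to the classifier. It therefore provides one instrumental distribution for all classifiers, and it tolerates noise inside the positive region.

Suppose that each query at $x$ returns an independent label that is positive with probability $\eta(x)$. Define $F_\alpha$ by Equation 1, with $\eta$ in place of the indicator of $y$.

**Corollary 3** (One-Sided Noise). *Let $b<\infty$. Suppose that $h=\{x:\eta(x)>0\}$ belongs to $\mathcal H$, that $\eta\ge\gamma$ on $h$ for a known $\gamma>0$, and that $P=\sum_xp(x)\eta(x)\ge\pi$. Let $K=b+\log\log\frac4\pi$. With probability at least $0.9$, $O(K\log(K)/\gamma)$ labels yield a distribution $q$ with the following property. For each $f$, a further $O(1/(\gamma\varepsilon^2))$ labels drawn from $q$ estimate $F_\alpha$ within $\varepsilon$ with probability at least $0.9$.*

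*Proof.* Apply Theorem 1 to $h$ with $\beta=\pi$ and $m=\lceil\log\frac1\pi\rceil$. Decide each of its $O(K)$ queries by $O(\log(K)/\gamma)$ repetitions, so that all decisions are correct with probability at least $0.95$. On success, $h\cap D\subseteq R$ and $p(R)\le C_0P/\gamma$.

Set $q=p(\cdot\mid R)$. The importance-weighted estimates of $N$ and $P$ from $n$ draws are unbiased, with variance at most $p(R)P/n\le C_0P^2/(\gamma n)$. Since $W\ge(1-\alpha)P$, the claim follows from Chebyshev's inequality and Equation 4. □

### 2.3 Single-Batch Sampling

The procedure of [11] selects all instances before it sees a label. For recall, this restriction can make the dependence on skew exponentially worse.

**Proposition 3** (Single Batch). *Let $b<\infty$ and $t=\infty$, and fix $\varepsilon<\frac14$. Among procedures that select all instances in advance, the label complexity of recall is $\Theta(\log\frac1\pi)$ as $\pi\to0$.*

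The proof is in the appendix. By Corollary 2, adaptive procedures need only $\Theta(\log\log\frac1\pi)$ labels for the same classes.

## 3 Case Studies

**Several scores.** Let $\mathcal X=\mathbb R^k$, and let an instance be positive if at least one coordinate exceeds its own unknown threshold. Each point of a star must be the unique maximizer of some coordinate, so $b\le k$. The unit vectors with anchor $(2,\dots,2)$ show that $a=b=k$. The height is infinite. For $k\le1/\pi$, the price of skew is $k$ for $F_\alpha$ and $k+\log\log\frac1\pi$ for recall.

**Monotone labelings.** In entity matching, the matches are often assumed to form an upward-closed set of a partial order [13]. The stars are then exactly the antichains. If the order has width $w$, then $b=w$. Using one point of an antichain as the anchor gives $a\ge w-1$. Hence $O(w+1/\varepsilon^2)$ labels suffice for $F_\alpha$ at any skew, and $O(\log\log\frac1\pi)$ further labels suffice for recall.

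**Intervals.** For intervals on the line, $b=\infty$ and $a=2$. Recall needs $\Omega(1/\pi)$ labels, whereas $F_\alpha$ needs $\Theta(1/\varepsilon)$ at any skew. An $F$-measure can thus be arbitrarily cheaper than the recall that enters its definition. The reason is that $F_\alpha$ is close to zero unless the classifier itself points to a positive instance.

**Linear classifiers.** Consider the points $(i,i^2)$ for $i=1,\dots,k$. The closed half-plane below the tangent to the parabola at one of these points contains none of the others, and it contains $(0,-k^2)$. Thus $a=\infty$ in every dimension of at least two. In fixed dimension the label complexity is $\Theta(1/(\pi\varepsilon))$, and passive labels attain it. Any better dependence on skew has to come from properties of the particular pool or classifier.

## 4 Related Work

Sawade et al. [11] minimize the asymptotic variance of an importance-weighted estimate of $F_\alpha$. Marchant and Rubinstein [10] adapt the instrumental distribution to incoming labels under extreme imbalance, and prove consistency and a central limit theorem. Ashouritaklimi et al. [1] combine active testing with control variates. These analyses concern particular estimators. They do not determine how many labels the best procedure needs as the skew grows.

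The closest general bounds come from active learning. Hanneke and Yang [6] show that $O(s\log\frac1\delta)$ labels suffice to learn a labeling from $\mathcal H$ up to error $\delta$, with any fixed confidence. Learning up to error $c\pi\varepsilon$ and evaluating against the learned labels therefore costs $O(s\log\frac1{\pi\varepsilon})$. Theorem 2 replaces the term $s\log\frac1\pi$ by $a$ for $F_\alpha$, and by at most $b+\log\log\frac1\pi$ for recall. Here $a\le b\le s+1$, and both $a$ and $b$ can be finite when $s$ is infinite. Tao [13] relates the active learning of monotone classifiers to the width of the order. The observation that intervals become easy after the first positive label goes back to Dasgupta [2].

Hanneke [4] studies centered star numbers and their relation to closure operations; see also [5]. The Ramsey argument that extracts stars or chains from triangular sequences is due to Li et al. [9]. Binary search over scales is a classical source of doubly logarithmic bounds in approximate counting [12]. Gao et al. [3] find the maximum of $k$ numbers from a universe of size $M$ with $O(k+\log M)$ unary tests. Lemma 4 in the appendix obtains a bound of this additive form, in expectation, for every family of breadth $k$. The sampling distribution in Proposition 3 is an instance of sensitivity sampling [8]. To our knowledge, Lemma 2, Theorems 1 and 2, and the role of the anchored breadth are new.

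## 5 Conclusions

For deterministic labels from a known class, active estimation makes the worst-case cost of $F_\alpha$, $0<\alpha<1$, independent of skew exactly when the anchored breadth is finite. For recall at fixed accuracy, the cost is bounded, doubly logarithmic, or linear in $1/\pi$. Whenever $a\le1/(\pi\varepsilon)$, the price of skew is additive, and we have determined it up to constants that do not depend on the class.

Two questions remain open. For $a>1/(\pi\varepsilon)$, our bounds differ by a factor of up to $\sqrt d$. Moreover, the localization procedure relies on fixed-point and minimax theorems and has large constants. We do not know for which classes it can be implemented efficiently.

## Appendix

### Proof of Lemma 1

(i) Take a minimal subfamily with the same union. Each member contains a point that no other member contains, and these points form a star.

(ii) Take a minimal set that meets all nonempty members. By minimality, it is a star.

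(iii) Call an index $i$ special if $x_i\in A(y,\{x_j:j\ne i\})\setminus y$. For special $i$, some member of $\mathcal V$ contains $x_i$ and avoids every $x_j\notin y$ with $j\ne i$. The points with special indices are therefore distinct and form a star. At most $\sigma$ indices are special, and the claim follows by exchangeability. □

### Proof of Lemma 2

For every pair $(y,Q)$, fix a largest star $S(y,Q)$ of $\mathcal V[y,Q]$. Then $S(y,Q)\subseteq A(y,Q)$ and $|S(y,Q)|\le\sigma$. Add to $D$ a dummy point that belongs to no hypothesis.

Given a distribution $\nu$ on the enlarged set, let $Q$ consist of $24\sigma$ independent draws from $\nu$, independent of $y$. Define

$$\Phi(\nu)(x)=\frac1\sigma\Pr[x\in S(y,Q)]\qquad(x\in D),$$

and assign the remaining mass to the dummy point. The map $\Phi$ is polynomial and sends the simplex into itself. By Brouwer's theorem it has a fixed point $\nu$, which we use from now on.

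Take four independent copies $(y_i,Q_i)$, and write $S_i=S(y_i,Q_i)$ and $A_i=A(y_i,Q_i)$. Let $x_0\sim\nu$ be independent of all of them. For $i\ne j$, independence and the fixed-point property give

$$\mathbb E|S_i\cap A_j|=\sigma\Pr[x_0\in A_j]\le\sigma\big(\Pr[x_0\in y_j]+\Pr[x_0\in A_j\setminus y_j]\big)\le\frac\sigma{12}.\tag{8}$$

The last step uses the assumption on $y$ and Lemma 1(iii).

Let $T_i=S_i\setminus\bigcup_{j\ne i}A_j$. These sets are disjoint because $T_i\subseteq A_i$. Each $x\in T_i$ has a witness $h\in\mathcal V[y_i,Q_i]$ with $h\cap S_i=\{x\}$. Since $h\subseteq A_i$, this witness also avoids every $T_j$ with $j\ne i$. Hence $T_1\cup\dots\cup T_4$ is a star of $\mathcal V$. Summing Equation 8 over the twelve ordered pairs yields

$$\sigma\ge\sum_{i=1}^4\mathbb E|T_i|\ge4\,\mathbb E|S_1|-\sigma.$$

Thus Equation 5 holds on average over $Q$, and so it holds for some fixed $Q$. Finally, discard the dummy point. □

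### Proof of Theorem 1

We first prove two statements for a random $y$. In both, $\mathcal V$ is a family of subsets of $D$ of breadth at most $\sigma$, and the prior has full support on $\mathcal V$. A hypothesis is *consistent* if it agrees with all answers so far.

**Lemma 3** (Covering). *Some deterministic procedure makes at most $48\sigma$ queries in expectation and returns a set $R\supseteq y$ such that $\Pr[x\in R]\le24\Pr[x\in y]$ for all $x$.*

*Proof.* Start with $R=\emptyset$. In round $k=0,1,\dots$, first add to $R$ all points whose posterior probability of being positive exceeds $\frac1{24}$. Let $\sigma_k$ be the breadth of the consistent hypotheses, restricted to $D\setminus R$. If $\sigma_k=0$, then $y\subseteq R$ and we stop. Otherwise apply Lemma 2 to this restricted family and the posterior, and query the resulting set.

Set $\sigma_k=0$ after stopping. By Lemma 2, $\mathbb E\sigma_k\le2^{-k}\sigma$. The procedure therefore terminates, and its expected cost is at most $24\sum_k\mathbb E\sigma_k\le48\sigma$. Given that $x$ is added in round $k$, it is positive with probability above $\frac1{24}$. Summing over $k$ gives $\Pr[x\in y]\ge\Pr[x\in R]/24$. □

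**Lemma 4** (Searching). *Let $U_0\subseteq\dots\subseteq U_{m+1}=D$, and suppose that $j(h)=\min\{j:h\subseteq U_j\}$ takes at most $M$ values on $\mathcal V$. Some deterministic procedure determines $J=j(y)$ with at most $208\sigma+96\log M$ queries in expectation.*

*Proof.* Let $j_{\min}$ be the least value of $j(h)$ over consistent $h$. Let $\Psi$ be the breadth of the consistent hypotheses, restricted to $D\setminus U_{j_{\min}}$. This potential starts at no more than $\sigma$ and never increases.

While $J$ is undetermined, let $k$ be its posterior median, so that $\Pr[J>k]\le\frac12\le\Pr[J\ge k]$. Probabilities in the following steps refer to the current posterior. Perform the first step that applies.

*Step A: $\Pr[J=k]\ge\frac14$.* By Lemma 1(ii), applied to $D\setminus U_j$, at most $\sigma$ queries decide whether $y\subseteq U_j$. Use at most $2\sigma$ queries to decide whether $J=k$. Each such step ends the search with probability at least $\frac14$. The expected total cost of these steps is therefore at most $8\sigma$.

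If Step A does not apply, then $\frac14<\Pr[J>k]\le\frac12$.

*Step B: some $x\notin U_k$ has $\Pr[x\in y\mid J>k]>\frac1{24}$.* Query $x$. The answer is positive with probability at least $\frac1{96}$. A positive answer raises the probability of $\{J>k\}$ from at most $\frac12$ to one, so the Kullback–Leibler divergence of the new posterior of $J$ from the old one is then at least one bit. The answer thus carries at least $\frac1{96}$ bits of mutual information about $J$. The entropy of $J$ is at most $\log M$, so the expected number of these steps is at most $96\log M$.

*Step C: otherwise.* Let $\tau$ be the breadth of the consistent hypotheses, restricted to $D\setminus U_k$. Then $1\le\tau\le\Psi$, because $\Pr[J>k]>0$ and $k\ge j_{\min}$. Apply Lemma 2 to this restricted family and the posterior conditioned on $J>k$. Query the resulting set, together with a set from Lemma 1(ii) for the same family. This costs at most $25\tau$.

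If $J>k$, a positive point outside $U_k$ is found, so that $j_{\min}>k$ afterwards. Conditionally on $J>k$, the new potential therefore has expectation at most $\tau/2$. The expected decrease of $\Psi$ is at least $\frac14(\Psi-\tau/2)\ge\tau/8$. Hence the values of $\tau$ sum to at most $8\sigma$ in expectation, and these steps cost at most $200\sigma$.

The expected number of steps is finite, so the procedure terminates. Adding the three costs proves the claim. □

We remove the prior as follows. There are finitely many decision trees that never repeat a query and are correct for every $y\in\mathcal V$. Suppose that, for every prior of full support, one of them has expected cost at most $K$. By continuity this holds for all priors. By von Neumann's minimax theorem, some random choice among these trees then has expected cost at most $K$ for every fixed $y$.

The procedure of Theorem 1 has three phases. Let $P^*=\max\{p(y),\beta\}$.

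*Phase 1.* For $0\le j\le m$, let $U_j$ be the union of all $h\in\mathcal V$ with $p(h)\le2^j\beta$, and let $U_{m+1}=D$. Each strict inclusion $U_{j-1}\subsetneq U_j$ with $j\le m$ extends a triangular sequence. Hence $J$ takes at most $\min\{t,m\}+2$ values. By Lemma 4, the minimax theorem, and Markov's inequality, we can find $J$ with probability at least $0.99$ using $O(\sigma+\log(2+\min\{t,m\}))$ queries.

If $J\ge1$, then $y\not\subseteq U_{J-1}$, and so $p(y)>2^{J-1}\beta$. For $J=m+1$ we report this. Otherwise Lemma 1(i) gives

$$p(U_J)\le\sigma2^J\beta\le2\sigma P^*.$$

If $U_J$ is empty, we return $R=\emptyset$.

*Phase 2.* Draw $800\sigma$ points from $p(\cdot\mid U_J)$, and let $\hat P$ be $p(U_J)$ times the fraction of positives. This estimate of $p(y)$ is unbiased, with variance at most $p(U_J)p(y)/(800\sigma)\le(P^*)^2/400$. With probability at least $0.99$, we have $|\hat P-p(y)|\le P^*/2$. In that case $\beta'=2\max\{\hat P,\beta\}$ satisfies $P^*\le\beta'\le3P^*$.

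*Phase 3.* Let $\mathcal V'=\{h\in\mathcal V:p(h)\le\beta'\}$, which now contains $y$. For every prior of full support on $\mathcal V'$, Lemma 3 gives $R\supseteq y$ and

$$\mathbb E\left[\frac{\text{number of queries}}{48\sigma}+\frac{p(R)}{24\beta'}\right]\le2.$$

By the minimax theorem, a randomized procedure achieves this for each $y\in\mathcal V'$. With probability at least $0.99$, the bracket is at most $200$. The phase then uses $O(\sigma)$ queries, and $p(R)=O(P^*)$.

We abort if a phase exceeds its budget or meets inconsistent answers. The total failure probability is at most $0.03$. □

### Proof of Theorem 2

We may assume $C_0\ge4$. For $\alpha=0$, set $\pi_0=1/C_0$ and $\varepsilon_0=\frac1{24}$. For $\alpha>0$, set $\pi_0=\min\{\alpha,1-\alpha\}/(C_0+1)$ and $\varepsilon_0=\min\{\alpha,1-\alpha\}/24$. Label complexities are at least one, so additive constants can be absorbed into $c$ and $C$.

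**Two elementary bounds.** Consider an $n$-query procedure that satisfies Equation 2 for each of the labelings below.

(a) Suppose that, on the pool, $h_i$ differs from $h_0$ only at $x_i$, for distinct $x_1,\dots,x_k$, and that each $F_\alpha$-value differs from that of $h_0$ by more than $2\varepsilon$. Then $n\ge k/2$. Indeed, the output distributions under $h_0$ and $h_i$ have total variation distance at least $\frac12$. Under $h_0$, each $x_i$ must therefore be queried with probability at least $\frac12$.

(b) Suppose that $k$ labelings have $F_\alpha$-values that are pairwise more than $2\varepsilon$ apart. Then $n\ge\log(3k/4)$, because a deterministic tree of depth $n$ is correct for at most $2^n$ of them.

We also use the *geometric pool* of a triangular sequence of length $k$, defined by $p(x_i)\propto4^i$. It satisfies

$$4^{-k}\le p(x_i)\le p(h_i)\le\tfrac43\,p(x_i).\tag{9}$$

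**Lower bound.** Monotonicity gives $n_\alpha(\varepsilon,\pi)\ge B(\varepsilon)$. It remains to treat the other terms separately.

*Anchored breadth.* Let $\{x_0,\dots,x_k\}$ be a star of $\mathcal H_z$ with $k\ge1$ and witnesses $h_0,\dots,h_k$. It does not contain $z$. Let $\lambda=3\varepsilon/(1-\alpha)$. Give $z$ the weight $u=1/(1+k\lambda)$, give each of $x_1,\dots,x_k$ the weight $\lambda u$, and set $f=\{z\}$.

If $k\lambda\le1/(2\pi)$, then $W\ge u\ge\pi$. The measure equals $1$ under $h_0$, and $1/(1+3\varepsilon)<1-2\varepsilon$ under every other $h_i$. By (a), $n_\alpha\ge k/2$. The largest admissible $k$ gives $n_\alpha\ge c\min\{a,1/(\pi\varepsilon)\}$.

*Breadth, for recall.* Take the uniform pool on a star of size $2k\le\min\{b,1/\pi\}$, and let $f$ contain half of it. The witnesses are singletons on this pool. Recall is $1$ for half of them and $0$ for the others. A deterministic tree of depth $n$ gives the same answer for all witnesses that its all-negative path misses, so it errs on at least $k-n$ witnesses. Hence $(k-n)/(2k)\le\frac14$, and $n_0\ge c\min\{b,1/\pi\}$.

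*Height, for recall.* Take a geometric pool of size $k=\min\{t,\lfloor\log_4\frac1\pi\rfloor\}$. By Equation 9, every $h_i$ has $W\ge\pi$. Its recall is at least $\frac34$ if $x_i\in f$, and at most $\frac14$ otherwise.

For every $f$, there is consequently a deterministic tree of depth $n_0$ with binary output that decides correctly whether $x_i\in f$ for at least three quarters of the labelings $h_i$. There are at most $(2k)^{2^{n_0}}$ such trees. By Hoeffding's inequality, each of them serves at most a fraction $e^{-k/8}$ of the $2^k$ classifiers. Thus $2^{n_0}\ln(2k)\ge k/8$, which gives $n_0\ge c\log\min\{t,\log\frac1\pi\}$.

**Upper bound for recall.** If $b>1/\pi$, Step 2 of Algorithm 1 draws $\lceil3/\pi\rceil$ points from $p$. It finds a positive one with probability at least $0.95$, and then $b(\mathcal V)\le a$. If $b\le1/\pi$, no search is needed and $b(\mathcal V)=b$. In both cases, Steps 2 to 4 cost at most $C(a+r(\pi))$.

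Since $2^m\beta\ge1$, a successful localization returns a set $R$ that contains all positives in the pool and has $p(R)\le C_0\,p(y)$. Conditioning on $R$ leaves recall unchanged and raises $W$ to at least $\pi_0$. Step 6 then succeeds with probability at least $0.95$ at cost $CB(\varepsilon)$. The overall success probability exceeds $\frac34$.

**Upper bound for $0<\alpha<1$.** We first show that

$$\min\{b,1/\varepsilon\}+\log(2+\min\{t,m\})\le CB(\varepsilon),\tag{10}$$

where $m$ is as in Step 3. For this purpose, let the classifier accept the whole pool. Then $W\ge\alpha\ge\pi_0$, and $F_\alpha=P/(\alpha+(1-\alpha)P)$ with $P=p(y)$. The derivative of this expression in $P$ is at least $\alpha$.

Take a star of size $k+1$ with $k<\alpha/(2\varepsilon)$, and the uniform pool on $k$ of its points. Then (a) gives $B\ge k/2$, which bounds the first term of Equation 10.

Next take a geometric pool of size $k=\min\{t,\lfloor\log_4(\alpha/\varepsilon)\rfloor\}$. By Equation 9, the values $p(h_i)$ are at least $\frac83\,4^{-k}>2\varepsilon/\alpha$ apart. So (b) gives $B\ge\log(3k/4)$. Since $2+\min\{t,m\}\le Ck$, this bounds the second term.

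We return to an arbitrary $f$ with $p(f)>0$. If $b\le1/\varepsilon$, Step 2 queries the set from Lemma 1(ii), which finds a positive whenever the pool contains one. Otherwise it draws $\lceil3/(\alpha\varepsilon)\rceil$ points from $p(\cdot\mid f)$. If $F_\alpha>\varepsilon$, then $N/p(f)>\alpha\varepsilon$, so a positive is found with probability at least $0.95$. If $F_\alpha\le\varepsilon$, returning $0$ is correct. By Theorem 1 and Equation 10, Steps 2 to 4 cost at most $C(a+B(\varepsilon))$.

If Step 4 reports correctly that $p(y)>2^mp(f)$, then $F_\alpha\le p(f)/((1-\alpha)p(y))<\varepsilon$, and returning $0$ is correct. If it returns a set $R$ that satisfies Equation 6, then

$$p(R\cup f)\le(C_0+1)\max\{p(y),p(f)\}\le W/\pi_0.$$

Conditioning on $R\cup f$ leaves $F_\alpha$ unchanged and raises $W$ to at least $\pi_0$. Step 6 completes the argument as for recall. □

### Proof of Proposition 2

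From $n$ iid labeled instances, the one-inclusion predictor produces a set $g$ with $\mathbb E\,p(g\triangle y)\le d/(n+1)$ [7]. Draw $n$ further points from $p$ and set

$$\hat P=p(g)+\frac1n\sum_{i=1}^n\big(\mathbf 1_y(x_i)-\mathbf 1_g(x_i)\big).$$

Define $\hat N$ in the same way from $f\cap g$ and $f\cap y$, and let $\hat W=\alpha p(f)+(1-\alpha)\hat P$. Both $\hat N$ and $\hat W$ have mean squared error at most $\mathbb E\,p(g\triangle y)/n\le d/n^2$. With $g=\emptyset$ instead, the bound is $p(y)/n\le W/((1-\alpha)n)$. Chebyshev's inequality and Equation 4 give the two upper bounds.

Now let $d=\infty$, and take a shattered set $\{z,x_1,\dots,x_M\}$. Set $p(z)=\pi$, $p(x_i)=(1-\pi)/M$, and $f=\{z\}$. Let $y$ contain $z$, so that $W\ge\pi$. Include each $x_i$ independently with probability $\theta\in\{\pi,\pi(1+\kappa\varepsilon)\}$, where $\kappa=24/(1-\alpha)$. Note that $\kappa\varepsilon\le1$.

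As $M\to\infty$, $F_\alpha$ converges in probability to $1/(1+(1-\alpha)(1-\pi)\theta/\pi)$. The two limits are at least $3\varepsilon$ apart. A valid procedure therefore distinguishes the two values of $\theta$ with probability at least $\frac34-o(1)$. Each query contributes a Kullback–Leibler divergence of at most $C\pi\varepsilon^2$. Pinsker's inequality gives $n_\alpha\ge c/(\pi\varepsilon^2)$. □

### Proof of Corollary 1

The last two cases follow from Theorem 2 and Proposition 2. In the first three, $a$ is finite, since $a\le b\le s+1$. Hence $n_\alpha\asymp B(\varepsilon)$.

For a finite class, a constant number of queries identifies $y$ on the pool. For $s<\infty$, the result of [6] stated in Section 4 and Equation 4 give $B=O(\log\frac1\varepsilon)$. For $a<\infty$, Propositions 1 and 2 give $B=O(1/\varepsilon)$.

For the lower bounds, use uniform pools of size $k=\lfloor\alpha/(3\varepsilon)\rfloor$ and the classifier that accepts everything. Changing the number of positives then changes $F_\alpha$ by at least $3\varepsilon$. If $s=\infty$, bound (a) gives $B\ge k/2$.

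If $\mathcal H$ is infinite, repeat the following step. Choose a point $x_i$ on which the remaining hypotheses disagree, keep an infinite side, and choose $h_i$ from the other side. By the pigeonhole principle and Ramsey's theorem, we can pass to an infinite subsequence on which the label of $x_j$ under $h_i$ depends only on whether $j<i$, $j=i$, or $j>i$. By construction, the labels for $j<i$ and $j=i$ differ.

If the labels for $j<i$ and $j>i$ agree, then $s=\infty$. So for $s<\infty$, the sets $h_1,\dots,h_k$ are strictly nested on $\{x_1,\dots,x_k\}$. Bound (b) then gives $B\ge\log(3k/4)$. □

### Proof of Proposition 3

Let $\mu(x)=\min\{p(h):x\in h\in\mathcal H\}$, with $\min\emptyset=\infty$, and sample from

$$q(x)=\frac1Z\cdot\frac{p(x)}{\max\{\pi,\mu(x)\}},$$

where $Z$ normalizes. By Lemma 1(i), the points with $\mu(x)\le2^j\pi$ have mass at most $b2^j\pi$. Summing over dyadic ranges gives $Z\le b+2b\lceil\log\frac1\pi\rceil$.

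For $x\in y$ we have $\max\{\pi,\mu(x)\}\le p(y)$. The importance-weighted estimates of $N$ and $p(y)$ from $n$ draws therefore have variance at most $Z\,p(y)^2/n$. By Chebyshev's inequality and Equation 4, $O(Z/\varepsilon^2)$ labels suffice.

For the lower bound, color each pair $i<j$ of a long triangular sequence according to whether $x_i\in h_j$. Stars have bounded size, so Ramsey's theorem yields arbitrarily long sequences with $x_i\in h_j$ exactly when $i\le j$. Take the geometric pool of such a sequence of length $k=\lfloor\log_4\frac1\pi\rfloor$, and let $f$ contain the points with even index.

On this pool, $h_{i-1}$ and $h_i$ differ only at $x_i$, and their recalls differ by at least $\frac12>2\varepsilon$. A batch chosen in advance must therefore contain each of $x_2,\dots,x_k$ with probability at least $\frac12$. Its size is at least $(k-1)/2$. □
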